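# The Exact Asymptotic Simple Regret of Transition Constrained Bayesian Optimization with Smooth Periodic Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In transition constrained Bayesian optimization, queries must follow a known Markov decision process. Current methods replace the intractable Bayes-optimal policy by convex planning over visitations. It has not been known how much planning must lose, or how much the constraints cost. We answer both questions to first order, for noisy observations, a periodic Matérn-type prior of smoothness $\nu>2$, and $T\to\infty$ episodes of fixed length. We assume that the best policy for a ball of radius $\rho$ places order $\rho^k$ of its queries there. The optimal Bayesian simple regret over all adaptive strategies is then $1+o(1)$ times the expected value of one convex planning problem. This problem minimizes the posterior covariance of the gradient at the maximizer, weighted by the inverse curvature. An algorithm with $O(\log T)$ batches attains the optimum, which has order $T^{-2(\nu-1)/(2\nu+k)}$. To our knowledge, the leading term was unknown even without constraints. We evaluate it in closed form when the visitations have equicontinuous densities. For controllable linear systems with bounded noise and sufficient control authority, we obtain $k$ from a rank computation.

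## 1 Introduction

Bayesian optimization (BayesOpt) searches for the maximizer of an expensive function using a probabilistic model. In a flow reactor or on a monitoring vessel, the next query cannot be chosen freely. It is the outcome of steering a physical system. Folch et al. [1] model such systems as Markov decision processes (MDPs). They choose policies by minimizing the posterior variance of differences between potential maximizers, which is a convex problem in the visitation measure.

Their theory concerns convergence of this utility. The experimenter, however, cares about the quality of the final recommendation. For that goal the best strategy solves a dynamic program over all possible data sets, and it is out of reach. We determine its asymptotic value and show that convex planning attains it.

**Problem Statement.** An unknown function $f$ on the torus $\mathcal X=\mathbb R^p/\mathbb Z^p$ is drawn from a known Gaussian process prior. A learner runs $T$ episodes of length $H$ in a known MDP and makes one noisy observation of $f$ at each step. It then recommends any point $\tilde x\in\mathcal X$. We study

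$$R^\star(T)=\inf_{\text{learners}}\ \mathbb E\big[f(x^\star)-f(\tilde x)\big],\qquad x^\star=\arg\max_x f(x).$$

The infimum allows instant feedback, arbitrary dependence on the history, and unlimited computation.

**Look-ahead versus planning.** Near its maximizer, $f$ is close to a quadratic with curvature $Q=-\nabla^2f(x^\star)$. An error $e$ in the estimated gradient therefore costs about $\frac12e^\top Q^{-1}e$. This suggests choosing the visitation that makes this cost smallest. To prove such a rule optimal, we must exclude every cleverer use of feedback. We must also control the rare functions with flat or nearly tied maxima, which could dominate the expected regret.

**Contributions.** We assume a Matérn-type prior with $\nu>2$ (Assumption 1) and dynamics with a concentration dimension $k$ (Assumption 2). All parameters other than $T$ are fixed.

- We identify $R^\star(T)$, including its leading constant, with the expected value of a convex planning problem (Theorem 3.1). An algorithm with episodic feedback and $O(\log T)$ batches attains it. Thus neither look-ahead nor instant feedback improves the first-order regret.
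- We show that $R^\star(T)\asymp T^{-2(\nu-1)/(2\nu+k)}$. The dynamics affect the exponent only through $k$.
- We give the constant in closed form for equicontinuous visitation densities (Corollary 5.1). We compute $k$ for controllable linear systems with bounded noise and large enough controls (Corollary 5.2). There, a single noisy actuator can reduce the rate to that of passive sampling.

## 2 Background

**Gaussian Processes.** We use the following prior.

**Assumption 1.** The function $f$ is a centered Gaussian process with covariance $\sum_{j\in\mathbb Z^p}\lambda_je^{2\pi i\,j\cdot(x-x')}$, where $\lambda_j=\lambda_{-j}\asymp(1+|j|)^{-2\nu-p}$ and $\nu>2$.

This includes the periodic Matérn-$\nu$ kernel. Its reproducing kernel norm is $\|g\|^2=\sum_j|\hat g_j|^2/\lambda_j$. Fix $0<\alpha<\min\{1,\nu-2\}$. Sample paths lie in $C^{2,\alpha}$, and their $C^{2,\alpha}$ norm has a Gaussian tail [19].

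### 2.1 Maximum Identification: Experiment Design Goal

A *design* is a finite measure $m$ on $\mathcal X$. An observation at $x$ with noise variance $\sigma^2$ contributes $\sigma^{-2}\delta_x$. Put $\|g\|_m^2=\|g\|^2+\int g^2\,dm$. The posterior variance of a bounded linear functional $\ell$ is

$$\operatorname{Var}_m(\ell)=\sup_{\|g\|_m\le1}\ell(g)^2=\sup_g\big\{2\ell(g)-\|g\|_m^2\big\}.\tag{1}$$

Adaptively collected data also give a Gaussian posterior, with covariance (1) at the realized design. This holds because the sampling rule depends on $f$ only through the data. We write $\mu$ for the posterior mean and $\xi=f-\mu$ for its error.

Let $C_m(x)$ be the posterior covariance matrix of $\nabla f(x)$. By (1), it is convex and nonincreasing in $m$, and

$$C_{tm}(x)\preceq t^{-1}C_m(x)\qquad(0<t\le1).\tag{2}$$

### 2.2 Markov Decision Processes

The MDP has standard Borel state and action spaces. Its initial law and transitions are known and do not depend on $f$. At step $h$, the state determines a query $x_h\in\mathcal X$, and the learner sees $f(x_h)$ plus independent Gaussian noise. The noise variance $\sigma_h^2$ is a known function of the state and action, bounded away from $0$ and $\infty$. The MDP resets after $H$ steps.

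### 2.3 Experiment Design in Markov Chains

Following [1, 2], we describe a policy $\pi$ by its visitation, here weighted by precision:

$$d_\pi=\mathbb E_\pi\sum_{h=1}^H\sigma_h^{-2}\delta_{x_h}.$$

Let $\mathcal D$ be the set of visitations of randomized policies that may use the history of the episode but not the observations of $f$. This set is convex.

Conditionally on $f$, each episode of any learner follows such a policy: earlier episodes and observation noise act as private randomness. The realized design $\hat m$ of a learner with $T$ episodes therefore satisfies

$$\mathbb E[\hat m\mid f]\in T\mathcal D.\tag{3}$$

### 2.4 Additional Related Works

**Planning over visitations.** Convex objectives of visitations were developed in [2, 3]. Folch et al. [1] combine them with the variance-of-differences objective of [4]. These works do not compare the resulting regret with the Bayes optimum.

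**Non-myopic Bayesian Optimization.** Knowledge-gradient and rollout methods approximate the optimal dynamic program [5, 6]. Takeno [7] studies regret guarantees for one-step look-ahead. For finitely many Bernoulli arms, Komiyama et al. [8] determine the asymptotic Bayesian simple regret. For smooth priors on continuous domains, cumulative regret of order $\sqrt T$ is known up to logarithms [9, 10], and this order is necessary in one dimension [9]. Converting such bounds gives simple regret about $T^{-1/2}$. Without constraints, our rate is $T^{-(\nu-1)/\nu}$.

**Estimating the location of a maximum.** The two extreme exponents are classical in frequentist problems with a well-separated, nondegenerate optimum. The case $k=0$ corresponds to active sampling [11–13], and $k=p$ to passive sampling [14]. Localizing before sampling around the estimate is also the idea of [12, 13]. We add the optimal constant, general dynamics, and an expectation over the whole prior with no separation assumption.

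**Gradient-based designs.** Designs for a turning point have a long history [15]. Local BayesOpt minimizes the unweighted trace of the gradient covariance [16, 17]. Our utility is a curvature-weighted version of that criterion.

## 3 Bayes-Optimal Transition Constrained BayesOpt

### 3.1 Expected Utility for Maximizer Identification

For $x\in\mathcal X$ and a positive definite matrix $S$, define the *planning problem*

$$V_T(x,S)=\inf_{d\in\mathcal D}\operatorname{tr}\big(S\,C_{Td}(x)\big).\tag{4}$$

This is a local, averaged form of the utility in [1]. Indeed, for independent $U,U'\sim\mathcal N(0,S)$,

$$\operatorname{tr}(SC_m(x))=\lim_{\varepsilon\to0}\frac1{2\varepsilon^2}\,\mathbb E\operatorname{Var}_m\big[f(x+\varepsilon U)-f(x+\varepsilon U')\big].$$

The choice $S=Q^{-1}$ matches the shape of the set of near-maximizers.

### 3.2 The concentration dimension

Let $\mathbb B(x,\rho)$ denote an open ball.

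**Assumption 2.** There are $k\ge0$ and $c>0$ such that:

- **(a)** $\sup_{d\in\mathcal D}d(\mathbb B(x,\rho))\ge c\rho^k$ for all $x\in\mathcal X$ and $0<\rho\le1$.
- **(b)** $\limsup_{\rho\to0}\rho^{-k}\sup_{d\in\mathcal D}d(\mathbb B(x,\rho))<\infty$ for all $x$ in a set of positive Lebesgue measure.

Throughout, we write

$$r=T^{-1/(2\nu+k)},\qquad \beta=\frac{2(\nu-1)}{2\nu+k},\qquad L=\log T.$$

Thus $T^{-\beta}=r^{2\nu-2}$. The length $r$ is the finest scale at which the learner can resolve $f$.

### 3.3 General algorithm and Theory

For a cube $W$ of side $\rho$, let $W^+$ be the concentric cube of side $3\rho$. Divide $W^+$ into $J^p$ equal subcubes, with the constant $J$ from Lemma A.1. A design *resolves $W$ at level $\theta$* if every subcube has mass at least $\theta\rho^{-2\nu}$.

To *probe* $W$, run $\lceil C_0\rho^{-2\nu-k}\rceil$ episodes for each subcube, using a policy that Assumption 2(a) provides for it. A *cell* is a closed dyadic cube. The constants $C_0\ge1$ and $b>0$ depend only on the model and are fixed in Appendix C.

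> **Algorithm 1: Localize, then plan**
>
> 1. Let $\rho_0$ be the largest power of $1/2$ not exceeding $T^{-1/(2(2\nu+k+p))}$. Set $\rho=\rho_0$, and let $\mathcal Z$ contain all cells of side $\rho$.
> 2. Probe every cell of $\mathcal Z$ and update $\mu$.
> 3. Let $\mathcal Z'$ contain those children of cells in $\mathcal Z$ whose center $z$ satisfies $|\nabla\mu(z)|\le\sqrt p\,L\rho$. If $\mathcal Z'$ is nonempty and probing it takes at most $T/L^2$ episodes, set $(\mathcal Z,\rho)\leftarrow(\mathcal Z',\rho/2)$ and return to step 2.
> 4. Set $\hat\rho=\rho$ and $Z=\bigcup\mathcal Z$. Let $\hat x$ maximize $\mu$ on $Z$. Raise all eigenvalues of $-\nabla^2\mu(\hat x)$ below $T^{-b}$ to $T^{-b}$, and let $\hat S$ be the inverse of the result.
> 5. Solve (4) at $(\hat x,\hat S)$ to additive accuracy $1/T$. Run the resulting policy in all remaining episodes.
> 6. Recommend a maximizer $\tilde x$ of the final posterior mean on $Z$.

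**Theorem 3.1.** *Under Assumptions 1 and 2, the maximizer is almost surely unique, $Q\succ0$, and $\mathbb E\operatorname{tr}Q^{-1}<\infty$. As $T\to\infty$ with all other parameters fixed,*

$$R^\star(T)=\big(1+o(1)\big)\,\tfrac12\,\mathbb E\,V_T(x^\star,Q^{-1})\asymp T^{-\beta}.$$

*Algorithm 1 uses $O(\log T)$ batches of episodes and has expected regret $(1+o(1))R^\star(T)$.*

The right-hand side describes an oracle that knows $x^\star$ and $Q$ when choosing its design, but must recommend from the data alone. The theorem says that this knowledge can be acquired at negligible cost and that no learner does better.

The proof is in Appendix C. The lower bound rests on (3) and convexity. For the upper bound, the main difficulty is that the same rare functions both enlarge the candidate set and amplify estimation errors. Lemma B.3 controls the two effects jointly.

## 4 Solving the planning problem

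Problem (4) is convex in $d$. Adding mass at $y$ decreases $\operatorname{tr}(SC_m(x))$ at rate

$$\big|S^{1/2}\operatorname{Cov}_m(\nabla f(x),f(y))\big|^2.$$

A Frank–Wolfe step is therefore a reinforcement learning problem with this reward, weighted by precision, as in [1, 2]. Our results concern the number of episodes. We make no claim about the cost of solving these subproblems in a general MDP.

The objective is continuous in $(x,S)$ and weakly continuous in $d$. A fixed countable family of policies thus suffices in step 5, which makes the choice measurable. We need two further facts, proved in Appendix A.

**Proposition 4.1.** *Under Assumptions 1 and 2, for large $T$ and all $x,x'$ and $S\succ0$:*

1. $V_T(x,S)\le CT^{-\beta}\operatorname{tr}S$.
2. $|V_T(x,S)-V_T(x',S)|\le C(|x-x'|/r)^{1/2}\,T^{-\beta}\operatorname{tr}S$.

*Moreover, $\liminf_TT^\beta V_T(x,S)>0$ for every $S\succ0$ and every $x$ in the set of Assumption 2(b).*

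**Lemma 4.2.** *Let $m_0$ be a design. Suppose the design $m'$ of every possible episode satisfies $\int g^2dm'\le\kappa\|g\|_{m_0}^2$ for all $g$. If $\hat m$ is the design of $n$ independent episodes with visitation $d$, then*

$$\mathbb E\,C_{m_0+\hat m}(x)\preceq C_{m_0+nd/(1+\kappa)}(x).$$

## 5 Examples

Assumption 1 holds throughout this section. Proofs are in Appendix D.

### 5.1 Free queries and vehicles that cannot hover

Unconstrained BayesOpt has $H=1$ and $k=0$, so $R^\star(T)\asymp T^{-(\nu-1)/\nu}$.

Now suppose that a vehicle chooses any straight track of a fixed length, and its sensor fires at a uniformly random point of the track. Then $k=1$, and $R^\star(T)\asymp T^{-2(\nu-1)/(2\nu+1)}$ in every dimension $p$.

### 5.2 Transition noise in every direction

**Corollary 5.1.** *Suppose $\lambda_j|j|^{2\nu+p}\to\lambda_\infty$ as $|j|\to\infty$. Suppose the measures $d\in\mathcal D$ have uniformly bounded, equicontinuous densities $\phi_d$, and that $\phi^\star(x)=\sup_d\phi_d(x)$ is everywhere positive. Then $k=p$ and*

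$$\lim_{T\to\infty}T^\beta R^\star(T)=\frac{K}{2}\;\mathbb E\big[\operatorname{tr}Q^{-1}\big]\int_{\mathcal X}\phi^\star(x)^{-\beta}dx,
\qquad
K=\frac{4\pi^3\,|\mathbb S^{p-1}|\,\lambda_\infty^{1-\beta}}{p\,(2\nu+p)\sin\pi\beta}.$$

The density conditions hold, for example, with constant observation noise and $x_h=x_{h-1}+a_h+w_h$, where $w_h$ has a continuous positive density on the torus.

Taking $\mathcal D=\{d\}$ gives the regret of passive sampling. In this regime, control improves only the constant, by replacing $\phi_d$ with the upper envelope $\phi^\star$.

### 5.3 Linear systems

Consider a noisy version of the continuous model in [1]:

$$s_h=As_{h-1}+Ba_h+Gw_h\in\mathbb R^p,\qquad x_h=s_h\bmod\mathbb Z^p,\qquad \|a_h\|_\infty\le a_{\max},$$

with fixed $s_0$. Scan the columns of

$$[\,G,\ B,\ AG,\ AB,\ \dots,\ A^{p-1}G,\ A^{p-1}B\,]$$

from left to right. Keep each column that is linearly independent of those before it, as in the construction of controllability indices [18].

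**Corollary 5.2.** *Let $(A,B)$ be controllable, let $H\ge p$, and let $G$ have linearly independent columns, possibly none. Let the coordinates of all $w_h$ be i.i.d., with a bounded, compactly supported density that is bounded below near $0$. For sufficiently large $a_{\max}$, Theorem 3.1 applies, and $k$ is the number of kept columns that come from the blocks $A^iG$.*

If $A=B=I$, then $k=\operatorname{rank}G$. If the noise enters with the control, so that $G=B$, then $k=p$. This is true even for one actuator and arbitrarily small fixed noise.

## 6 Conclusion

For smooth periodic Matérn priors and dynamics with a concentration dimension, the Bayes-optimal simple regret is asymptotically the value of a convex planning problem. This supports the approach of [1] and identifies the utility that attains the optimal constant. We do not claim that the particular algorithm of [1] attains it.

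Our results are asymptotic and assume known hyperparameters. They do not cover domains with boundary, $\nu\le2$, or the squared exponential kernel.

## References

[1] J. P. Folch, C. Tsay, R. M. Lee, B. Shafei, W. Ormaniec, A. Krause, M. van der Wilk, R. Misener, M. Mutný. Transition constrained Bayesian optimization via Markov decision processes. NeurIPS, 2024.

[2] M. Mutný, T. Janik, A. Krause. Active exploration via experiment design in Markov chains. AISTATS, 2023.

[3] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[4] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[5] P. Frazier, W. Powell, S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. INFORMS J. Comput., 2009.

[6] R. Lam, K. Willcox, D. Wolpert. Bayesian optimization with a finite budget: an approximate dynamic programming approach. NeurIPS, 2016.

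[7] S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956, 2026.

[8] J. Komiyama, K. Ariu, M. Kato, C. Qin. Rate-optimal Bayesian simple regret in best arm identification. Math. Oper. Res., 2024.

[9] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

[10] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

[11] B. T. Polyak, A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm., 1990.

[12] E. Belitser, S. Ghosal, H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. Ann. Statist., 2012.

[13] W. W. Yoo, S. Ghosal. Bayesian mode and maximum estimation and accelerated rates of contraction. Bernoulli, 2019.

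[14] A. Akhavan, D. Gogolashvili, A. B. Tsybakov. Estimating the minimizer and the minimum value of a regression function under passive design. JMLR, 2024.

[15] K. Chaloner. Bayesian design for estimating the turning point of a quadratic regression. Comm. Statist. Theory Methods, 1989.

[16] S. Müller, A. von Rohr, S. Trimpe. Local policy search with Bayesian optimization. NeurIPS, 2021.

[17] K. Wu, K. Kim, R. Garnett, J. Gardner. The behavior and convergence of local Bayesian optimization. NeurIPS, 2023.

[18] D. Luenberger. Canonical forms for linear multivariable systems. IEEE Trans. Automat. Control, 1967.

[19] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[20] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[21] J. Kim, D. Pollard. Cube root asymptotics. Ann. Statist., 1990.

[22] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc., 1955.

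## A Utility function: variance bounds

Constants $c,C>0$ depend only on the model unless stated otherwise, and $T$ is large. The notation $\tilde O$ hides powers of $L$. We write $|v|_S^2=v^\top Sv$.

### A.1 Resolving a cube

The next proof is a standard local polynomial argument [20].

**Lemma A.1.** *There is a constant $J$ with the following property. If $m$ resolves a cube $W$ of side $\rho\le1/6$ at level $\theta\in(0,1]$, then every $g$ with $\|g\|_m\le1$ satisfies, on $W^+$,*

$$|\nabla^ig|\le C\theta^{-1/2}\rho^{\nu-i}\quad(i=0,1,2),\qquad
|\nabla^2g(x)-\nabla^2g(x')|\le C\theta^{-1/2}\rho^{\nu-2-\alpha}|x-x'|^\alpha.$$

*Proof.* Let $n=\lfloor\nu\rfloor+1$. Since $\|g\|\le1$, Cauchy–Schwarz gives

$$\sum_{|j|>1/\rho}|j|^a|\hat g_j|\le C\rho^{\nu-a}\quad(0\le a\le2+\alpha),\qquad
\sum_{|j|\le1/\rho}|j|^n|\hat g_j|\le C\rho^{\nu-n}.$$

Let $P$ be the Taylor polynomial of degree $n-1$, at the center of $W$, of the part of $g$ with $|j|\le1/\rho$. Then $g-P$ satisfies the claimed bounds with $\theta=1$.

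Since $\int g^2dm\le1$, every subcube contains a point with $|g|\le\theta^{-1/2}\rho^\nu$. At these points $|P|\le C\theta^{-1/2}\rho^\nu$. Equivalence of norms on polynomials gives $\sup_{W^+}|\nabla^iP|\le C\rho^{-i}\sup_{W^+}|P|$ for $i\le3$. For large $J$, the case $i=1$ shows that $P$ varies on a subcube by at most $\frac12\sup_{W^+}|P|$. Hence $\sup_{W^+}|P|\le C\theta^{-1/2}\rho^\nu$, and $P$ also satisfies the claimed bounds. ∎

Suppose the realized design resolves $W$ at level $1$. By (1), after rescaling $W^+$ to unit size, the conditional Gaussian processes $\rho^{i-\nu}\nabla^i\xi$ have bounded variances and $\alpha$-Hölder increments in $L^2$. Dudley's entropy bound and the Borell–TIS inequality [19] give, with conditional probability at least $1-Ce^{-cL^2}$,

$$\sup_{W^+}|\nabla^i\xi|\le L\rho^{\nu-i}\qquad(i=0,1,2).\tag{5}$$

### A.2 Proof of Proposition 4.1

For a cube $W$ with side in $[r/2,r]$, average $J^p$ visitations from Assumption 2(a), one for each subcube. Call the result $d^W\in\mathcal D$. Since $Tr^k=r^{-2\nu}$, the design $\theta Td^W$ resolves $W$ at level $c\theta$. Take $W$ centered at $x$ with side $r$. Lemma A.1 gives part 1.

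For part 2, put $\theta=|x-x'|/r$. By part 1 we may assume $0<\theta\le1/2$. For $d\in\mathcal D$, let $m=T((1-\theta)d+\theta d^W)$. Lemma A.1 bounds the posterior standard deviation of each component of $\nabla f(x)-\nabla f(x')$ by $C\theta^{1/2}r^{\nu-1}$. The triangle inequality and (2) give

$$V_T(x',S)^{1/2}\le\left(\frac{\operatorname{tr}(SC_{Td}(x))}{1-\theta}\right)^{1/2}+C\theta^{1/2}r^{\nu-1}(\operatorname{tr}S)^{1/2}.$$

Take the infimum over $d$, square, and use part 1. Then exchange $x$ and $x'$.

For the last claim, fix a unit vector $v$ and a smooth $\chi$ supported in the unit ball with $\chi(0)=1$. Put

$$g(y)=r^{\nu-1}\,v\cdot(y-x)\,\chi((y-x)/r).$$

Its Fourier coefficients give $\|g\|\le C$. Also $T\int g^2\,\mathrm dd\le CTr^{2\nu}d(\mathbb B(x,r))$, which is bounded uniformly in $d$ and large $T$ by Assumption 2(b). Since $v\cdot\nabla g(x)=r^{\nu-1}$, equation (1) gives $C_{Td}(x)\succeq c(x)r^{2\nu-2}I$. ∎

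### A.3 Proof of Lemma 4.2

Work in the Hilbert space with norm $\|\cdot\|_{m_0}$. Episode $i$ defines an operator $0\preceq P_i\preceq\kappa I$, whose quadratic form integrates $g^2$ against the design of that episode. Put $P=\sum_iP_i$ and $\bar P=\mathbb EP_1$.

A functional $\langle w,\cdot\rangle$ has posterior variance $\langle w,(I+P)^{-1}w\rangle$. Completing squares in (1) shows that this is at most $\|w-Pu\|^2+\langle u,Pu\rangle$ for every $u$. Choose

$$v=\big(I+n\bar P/(1+\kappa)\big)^{-1}w,\qquad u=v/(1+\kappa).$$

Then $\mathbb E[w-Pu]=v$. By independence and $P_i^2\preceq\kappa P_i$, the expected variance is at most

$$\|v\|^2+n(1+\kappa)\langle u,\bar Pu\rangle=\langle w,v\rangle.$$

This is the variance under the design $m_0+nd/(1+\kappa)$. ∎

## B Geometry of the maximum

Write $\Delta(x)=f(x^\star)-f(x)$, and define

$$\Lambda=\inf_{x\ne x^\star}\frac{\Delta(x)}{|x-x^\star|^2},\qquad
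Y_\rho=\sup_{x\ne x^\star}\frac{\min\{|x-x^\star|,\rho\}^2}{\Delta(x)}\le\frac1\Lambda.$$

If the maximizer is not unique, then $\Lambda=0$.

We perturb one Fourier coefficient at a time. This is a quantitative version of the usual proof that a Gaussian process has a unique maximizer [21]. We also use the weak-type maximal inequality in the following form. If $u$ is nondecreasing with total increase at most $w$, then

$$\operatorname{Leb}\{s:\ u(s+h)-u(s-h)\ge yh\text{ for some }h>0\}\le Cw/y.\tag{6}$$

Let $e_1,\dots,e_{2p}$ be the functions $\cos2\pi x_i$ and $\sin2\pi x_i$. For any $x\ne x^\star$, some index $l$ satisfies

$$\delta:=|e_l(x)-e_l(x^\star)|\ge c_0|x-x^\star|.$$

We say that $l$ *separates* $x$.

For fixed $l$, write $f=f_s=f^\circ+se_l$, where $s$ is a nondegenerate Gaussian independent of $f^\circ$. Condition on $f^\circ$. The function $F(s)=\max f_s$ is convex. Its right derivative $u(s)\in[-1,1]$ equals $e_l$ at some maximizer of $f_s$. For almost every $s$, it equals $e_l$ at every maximizer.

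For such $s$, we have $F(s\pm h)\ge F(s)-\Delta(x)\pm he_l(x)$. Convexity then gives

$$u(s+h)-u(s-h)\ge\delta/2\qquad\text{whenever }h>0\text{ and }h\ge2\Delta(x)/\delta.\tag{7}$$

**Lemma B.1.** *We have $\mathbb P(\Lambda\le\gamma)\le C\gamma$ for all $\gamma>0$. Almost surely $x^\star$ is unique and $Q\succeq2\Lambda I\succ0$. Moreover, $\mathbb E\operatorname{tr}Q^{-1}<\infty$.*

*Proof.* If $\Lambda<\gamma$, there are $x$ and a separating $l$ with $\Delta(x)<\gamma\delta^2/c_0^2$. Apply (7) with $h=2\gamma\delta/c_0^2$. It gives $u(s+h)-u(s-h)\ge ch/\gamma$. By (6), this happens on a set of $s$ of measure at most $C\gamma$. The density of $s$ is bounded, so summing over $l$ proves the tail bound. Uniqueness and the bound on $Q$ follow.

At a unique nondegenerate maximizer, the implicit function theorem gives $u'(s)=|\nabla e_l(x^\star)|_{Q^{-1}}^2$. Since $\int u'(s)\,ds\le2$, this quantity has finite expectation. Sum over $l$ and use $\sum_l\nabla e_l\nabla e_l^\top=4\pi^2I$. ∎

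By stationarity, $x^\star$ is uniform and independent of $Q$.

For dyadic $\rho\le1/2$, let $N_\rho(t)$ count the cells of side $\rho$ whose center $z$ satisfies $|\nabla f(z)|\le t\rho$.

**Lemma B.2.** *For $t\ge1$, we have $\mathbb EN_\rho(t)^2\le Ct^{2p}\log(1/\rho)$.*

*Proof.* We first show that

$$\operatorname{Cov}\big(\nabla f(z+h)\mid\nabla f(z)\big)\succeq c|h|^2I.$$

In a unit direction $v$, the conditional variance is

$$\min_w4\pi^2\sum_j\lambda_j\big|(v\cdot j)e^{2\pi ij\cdot h}-w\cdot j\big|^2\ge4\pi^2\sum_j\lambda_j(v\cdot j)^2\sin^2(2\pi j\cdot h).$$

For small $h$, the terms $j\in\{-1,0,1\}^p$ already contribute $c|h|^2$. Indeed, a product of two nonzero linear forms cannot vanish on this whole set, and compactness makes the bound uniform.

For $h$ bounded away from $0$ on the torus, the two gradients are jointly nondegenerate because all $\lambda_j>0$. Compactness again gives the claim.

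Thus one center is counted with probability at most $C(t\rho)^p$. Two distinct centers $z,z'$ are both counted with probability at most $C(t\rho)^{2p}|z-z'|^{-p}$. Sum over all pairs. ∎

Let $\Omega=\{\|f\|_{C^{2,\alpha}}\le L\}$, so that $\mathbb P(\Omega^c)\le Ce^{-cL^2}$.

**Lemma B.3.** *Uniformly over dyadic $\rho\in[r/2,\rho_0]$:*

1. *$\mathbb E\big[\min\{Y_\rho,T\};\ \Omega,\ N_\rho(4\sqrt pL)\ge n\big]=\tilde O(1/n)$ for $n>0$.*
2. *$\mathbb E\big[\min\{Y_\rho,T\};\ \Omega,\ \Lambda\le\gamma\big]=\tilde O(\sqrt\gamma)$ if $\gamma\le1$ and $\rho\le c(\gamma/L)^{1+1/\alpha}$.*

*Proof.* Put $N=N_\rho(C_1L)$ for a sufficiently large constant $C_1$. Let $\mathcal E\subseteq\Omega$ be an event determined by $f$. Let $\mathcal E'$ be an event that contains $f+te_l$ whenever $f\in\mathcal E$, $|t|\le\rho$ and $l\le2p$. We claim that

$$\mathbb P(Y_\rho>y,\ \mathcal E)\le\frac Cy\,\mathbb E[N;\mathcal E']\qquad(y\ge1).\tag{8}$$

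Fix $l$ and $f^\circ$, and partition the $s$-axis into intervals of length $\rho$. Consider an interval $I$ on which $f_s\in\mathcal E$ for some $s$. Extend it by $2\rho/c_0$ on both sides to obtain $I'$. Let $n_I$ count the cells that contain a maximizer of $f_s$ for some $s\in I'$.

On $I'$, the Hessians are bounded by $CL$, and changing $s$ changes the gradient by at most $C\rho$. Therefore

$$n_I\le N(f_s)\qquad\text{for every }s\in I.$$

The set $u(I')$ lies in $n_I$ intervals of length $C\rho$. Its $\rho$-neighborhood $O$ thus has measure at most $Cn_I\rho$. Define $\bar u(s)=\operatorname{Leb}(O\cap(-\infty,u(s)])$. This function is nondecreasing, with total increase at most $Cn_I\rho$. For $s_1<s_2$ in $I'$,

$$\bar u(s_2)-\bar u(s_1)\ge\min\{u(s_2)-u(s_1),\rho\}.$$

Suppose that $s\in I$, and that a point $x$ separated by $l$ witnesses $Y_\rho>y$. Put $a=\min\{|x-x^\star|,\rho\}$, so $\Delta(x)<a^2/y$. Then $h=2a/(c_0y)$ is admissible in (7), and $s\pm h\in I'$. Hence

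$$\bar u(s+h)-\bar u(s-h)\ge ca\ge c'yh.$$

By (6), the set of such $s$ has measure at most $Cn_I\rho/y$.

On $I$ we have $|s|\le CL$, since $s$ is a Fourier coefficient and $\mathcal E\subseteq\Omega$. As $\rho\le1/L$, the Gaussian density of $s$ varies on $I$ by a bounded factor. Also, $f_s\in\mathcal E'$ throughout $I$. The conditional probability of the set above is therefore at most

$$(C/y)\,\mathbb E[N;\ \mathcal E',\ s\in I\mid f^\circ].$$

Summing over $I$ and $l$ proves (8). Since $N\ge1$ on $\Omega$, integration over $y\in[1,T]$ yields

$$\mathbb E[\min\{Y_\rho,T\};\mathcal E]\le CL\,\mathbb E[N;\mathcal E'].\tag{9}$$

For part 1, take $\mathcal E'=\{N\ge n\}$. Then $\mathbb E[N;\mathcal E']\le\mathbb EN^2/n$, and Lemma B.2 applies.

For part 2, take $\mathcal E'=\{\Lambda\le4\gamma\}$. Equation (9), Cauchy–Schwarz and Lemmas B.1–B.2 give the result, once we check that this choice is allowed.

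Let $f\in\Omega$, and suppose that $f'=f+te_l$ with $|t|\le\rho$ has $\Lambda(f')>4\gamma$ and maximizer $x'$. Put $R=(\gamma/L)^{1/\alpha}$. Then $-\nabla^2f\succeq4\gamma I$ on $\mathbb B(x',R)$, and everywhere

$$f(x')-f(x)\ge4\gamma|x-x'|^2-2\pi\rho|x-x'|.$$

Since $\rho\le c\gamma R$, the maximizer $x^\star$ of $f$ lies within $R/10$ of $x'$. Inside the ball, strong concavity gives $\Delta(x)\ge2\gamma|x-x^\star|^2$. Outside it,

$$\Delta(x)\ge3\gamma|x-x'|^2\ge2\gamma|x-x^\star|^2.$$

So $\Lambda(f)\ge2\gamma$ and $f\notin\mathcal E$, as required. ∎

## C Theory: proof of Theorem 3.1

Lemma B.1 proves the claims about $x^\star$ and $Q$. Together with Proposition 4.1 and Fatou's lemma, it gives

$$v_T:=\tfrac12\mathbb EV_T(x^\star,Q^{-1})\asymp T^{-\beta}.$$

It remains to show that Algorithm 1 has regret at most $v_T+o(T^{-\beta})$, and that $R^\star(T)\ge v_T-o(T^{-\beta})$.

### C.1 Localization

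The first round uses $O(\sqrt T)$ episodes, and each later round uses at most $T/L^2$. Every probed cell therefore has side at least $r$. There are at most $L$ rounds, using at most $T/L$ episodes in total.

An episode aimed at a subcube hits it with probability at least $c\rho^k$. For large enough $C_0$, a Chernoff bound shows that a probe resolves its cell at level $1$ except with probability $C\exp(-\rho_0^{-2\nu})$.

Let $\mathcal G$ be the event that:

- $\Omega$ holds and every probe resolves its cell at level $1$;
- after each round, (5) holds on the cells just probed;
- for the final posterior, (5) holds on the cells of $Z$.

At most $T$ cells are probed, so $\mathbb P(\mathcal G^c)$ decays faster than every power of $T$. Regret is at most $2\|f\|_\infty$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ is negligible.

We record three consequences of $\mathcal G$.

First, if a child meets $\mathbb B(x^\star,r/4)$, its center satisfies $|\nabla f(z)|\le\sqrt pL\rho/2$. The gradient error is at most $L\rho^{\nu-1}\le L\rho/2$, so the child is kept. By induction,

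$$\mathbb B(x^\star,r/4)\subseteq Z.\tag{10}$$

Second, every kept child satisfies $|\nabla f(z)|\le2\sqrt pL\rho$. The stopping rule therefore gives

$$\hat\rho=\rho\quad\Longrightarrow\quad N_{\rho/2}(4\sqrt pL)\ge cL^{-2}(\rho/r)^{2\nu+k}.\tag{11}$$

Third, put $\eta=4L\hat\rho^{\nu-1}$. By (5), the errors in steps 4 and 6 both satisfy

$$|\xi(x)-\xi(x')|\le\eta\min\{|x-x'|,\hat\rho/2\}\qquad(x,x'\in Z).$$

Each $x\in\{\hat x,\tilde x\}$ maximizes the corresponding posterior mean on $Z$, so $\Delta(x)\le\eta\min\{|x-x^\star|,\hat\rho/2\}$. Using $\hat\rho/\eta\le T$, we get

$$\Delta(x)\le\eta^2\min\{Y_{\hat\rho/2},T\},\qquad |x-x^\star|\le\eta/\Lambda.\tag{12}$$

### C.2 Rare events

**Lemma C.1.** *Fix $a>0$. For any events $E_T$ with $\mathbb P(E_T)=O(T^{-a})$, Algorithm 1 satisfies $\mathbb E[\Delta(\tilde x);E_T]=o(T^{-\beta})$.*

*Proof.* We may restrict to $\mathcal G$. There are at most $L$ possible values $\rho$ of $\hat\rho$. Fix a small $\varepsilon>0$.

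If $\rho>rT^\varepsilon$, then (11), (12) and Lemma B.3(1) give

$$\mathbb E[\Delta(\tilde x);\mathcal G,\hat\rho=\rho]
=\tilde O\big(\rho^{2\nu-2}(r/\rho)^{2\nu+k}\big)=\tilde O(T^{-\beta-2\varepsilon}).$$

If $\rho\le rT^\varepsilon$, put $\gamma=T^{-a'}$. Choose $0<a'\le a/2$ so small that Lemma B.3(2) applies to all scales up to $\rho_0$. On $\{\Lambda>\gamma\}$ we have $Y_{\rho/2}\le1/\gamma$. Hence

$$\mathbb E[\Delta(\tilde x);\mathcal G,E_T,\hat\rho=\rho]
=\tilde O(T^{-\beta+2\nu\varepsilon})\big(\mathbb P(E_T)/\gamma+\sqrt\gamma\big).$$

Take $\varepsilon<a'/(4\nu)$ and sum over $\rho$. ∎

### C.3 The upper bound

Put $\bar\rho=rT^b$ and $\delta_T=4L\bar\rho^{\nu-1}T^{2b}$. Fix $b>0$ so small that

$$\delta_T=o(r),\qquad L\delta_T^\alpha+L\bar\rho^{\nu-2}=o(T^{-2b}),\qquad L\delta_T\bar\rho^{\nu-2}=o(r^{\nu-1}T^{-b}).\tag{13}$$

This is possible because $\nu>2$, so each relation holds with a polynomial margin at $b=0$. Define

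$$\mathcal G_2=\mathcal G\cap\{\hat\rho\le\bar\rho,\ \Lambda\ge T^{-2b}\},\qquad
\mathcal G_1=\mathcal G_2\cap\{\Lambda\ge T^{-b}\}.$$

By (11), Markov's inequality and Lemmas B.1–B.2, we have $\mathbb P(\mathcal G_2^c)=O(T^{-2b})$ and $\mathbb P(\mathcal G_1^c)=O(T^{-b})$. By Lemma C.1, it suffices to bound the regret on $\mathcal G_1$. All $o(\cdot)$ terms below are deterministic.

On $\mathcal G_2$, equation (12) places $\hat x$ and $\tilde x$ within $\delta_T$ of $x^\star$. By (13), on that ball the negative Hessians of $f$ and of both posterior means lie between $(1-o(1))Q$ and $(1+o(1))Q$. Thus

$$\hat S\preceq(1+o(1))Q^{-1}\quad\text{on }\mathcal G_2.$$

On $\mathcal G_1$, step 4 raises no eigenvalue, so also $\hat S\succeq(1-o(1))Q^{-1}$.

Since $\operatorname{tr}\hat S\le pT^b$ always, Proposition 4.1 gives

$$\begin{aligned}
\mathbb EV_T(\hat x,\hat S)&\le(1+o(1))\,2v_T+o(T^{-\beta})\,\mathbb E\operatorname{tr}Q^{-1}+CT^{b-\beta}\,\mathbb P(\mathcal G_2^c)\\
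&=2v_T+o(T^{-\beta}).
\end{aligned}\tag{14}$$

Let $\xi_T$ be the final posterior error. On $\mathcal G_1$, the point $\tilde x$ is interior to $Z$ by (10). The gradient of the final posterior mean vanishes there. By (5) and (13),

$$\nabla f(\tilde x)=\nabla\xi_T(\tilde x)=\nabla\xi_T(\hat x)+o(r^{\nu-1}T^{-b}).$$

Strong concavity gives $2\Delta(\tilde x)\le(1+o(1))|\nabla f(\tilde x)|_{Q^{-1}}^2$. Consequently, on $\mathcal G_1$,

$$\sqrt{2\Delta(\tilde x)}\le(1+o(1))\,|\nabla\xi_T(\hat x)|_{\hat S}+o(r^{\nu-1}).\tag{15}$$

Let $\mathcal F\supseteq\mathcal G_1$ be the event that all first-round probes resolve their cells. It is determined by the data before step 5. On $\mathcal F$, Lemma A.1 allows $\kappa=C\rho_0^{2\nu}=o(1)$ in Lemma 4.2.

Step 5 has at least $T(1-1/L)$ episodes. Conditioning on the earlier data and using Lemma 4.2 and (2), we obtain

$$\mathbb E\big[|\nabla\xi_T(\hat x)|_{\hat S}^2;\mathcal F\big]
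=\mathbb E\big[\operatorname{tr}(\hat SC_{\hat m}(\hat x));\mathcal F\big]
\le(1+o(1))\big(\mathbb EV_T(\hat x,\hat S)+1/T\big),$$

where $\hat m$ is the full realized design. Since $\beta<1$, taking $L^2$ norms in (15) and applying (14) gives

$$\mathbb E[\Delta(\tilde x);\mathcal G_1]\le v_T+o(T^{-\beta}).$$

### C.4 The lower bound

Take any sequence of learners, with recommendations $\tilde x$. We show that

$$\liminf_TT^\beta\big(\mathbb E\Delta(\tilde x)-v_T\big)\ge0.$$

Since $T^\beta v_T$ is bounded, it suffices to consider subsequences on which $T^\beta\mathbb E\Delta(\tilde x)$ is bounded. As $\Lambda>0$ almost surely,

$$|\tilde x-x^\star|=O_{\mathbb P}(r^{\nu-1})=o_{\mathbb P}(r).$$

Append the first round of Algorithm 1 to the learner's data. Let $\mu$ and $\hat m$ refer to all $T+O(\sqrt T)$ episodes. By (5), $-\nabla^2\mu(\tilde x)\to Q$ in probability. Let $\tilde S$ be its inverse when it is positive definite, and $I$ otherwise. Taylor's theorem gives

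$$2T^\beta\Delta(\tilde x)=T^\beta|\nabla f(\tilde x)|_{\tilde S}^2+o_{\mathbb P}(1).\tag{16}$$

Given the data and the learner's randomness, $\tilde x$ and $\tilde S$ are fixed. The vector $\nabla f(\tilde x)$ is then Gaussian with covariance $C_{\hat m}(\tilde x)$.

For $M>0$ and an independent standard Gaussian vector $\zeta$, define

$$\Psi_M(S,\Gamma)=\mathbb E_\zeta\min\{|\Gamma^{1/2}\zeta|_S^2,M\}.$$

Anderson's inequality [22] says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. It implies that $\Psi_M$ is nondecreasing in $\Gamma$ and, with (16), that

$$2T^\beta\,\mathbb E\Delta(\tilde x)\ge\mathbb E\Psi_M\big(\tilde S,T^\beta C_{\hat m}(\tilde x)\big)-o(1).\tag{17}$$

Fix $\theta\in(0,1)$. Let $W$ be a cell containing $x^\star$ with side in $(r/2,r]$. With $d^W$ from Appendix A.2, put

$$m=\hat m+\theta Td^W,\qquad \Gamma(x)=T^\beta C_m(x)\preceq T^\beta C_{\hat m}(x).$$

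The added measure is used only in this matrix inequality. We do not condition on it.

Lemma A.1 gives $\Gamma(x^\star)\preceq(C/\theta)I$ and $\Gamma(\tilde x)-\Gamma(x^\star)=o_{\mathbb P}(1)$. The function $\Psi_M$ is bounded and continuous. The right-hand side of (17) is therefore at least

$$\mathbb E\Psi_M(Q^{-1},\Gamma(x^\star))-o(1)\ge\mathbb E\operatorname{tr}(Q^{-1}\Gamma(x^\star))-\epsilon_M-o(1),$$

where

$$\epsilon_M=\mathbb E\big((C/\theta)|\zeta|^2\operatorname{tr}Q^{-1}-M\big)_+.$$

By Lemma B.1, $\epsilon_M\to0$ as $M\to\infty$. It does not depend on $T$.

Finally, condition on $f$, which fixes $x^\star$, $Q$ and $W$. By (3), $\mathbb E[m\mid f]\in(1+\theta+o(1))T\mathcal D$. Jensen's inequality and (2) give

$$\mathbb E\big[\operatorname{tr}(Q^{-1}C_m(x^\star))\mid f\big]\ge\frac{V_T(x^\star,Q^{-1})}{1+\theta+o(1)}.$$

Let $T\to\infty$, then $M\to\infty$, then $\theta\to0$. This completes the proof of Theorem 3.1. ∎

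## D Proofs for the examples

### D.1 Proof of Corollary 5.1

The function $\phi^\star$ is continuous and positive. Equicontinuity and boundedness therefore give Assumption 2 with $k=p$.

Fix $x$, which we take as the origin, and a unit vector $v$. Put $\tau=T\phi^\star(x)$. Let $\psi$ have Fourier coefficients

$$\hat\psi_j=\frac{-2\pi i\,v\cdot j}{\lambda_j^{-1}+\tau},
\qquad\text{so that}\qquad
v\cdot\nabla g(x)=\langle\psi,g\rangle+\tau\int\psi g.\tag{18}$$

Rescale by $j=\tau^{1/(2\nu+p)}\omega$. Dominated convergence gives

$$\|\psi\|^2+\tau\int\psi^2=\sum_j\frac{4\pi^2(v\cdot j)^2}{\lambda_j^{-1}+\tau}
\sim\tau^{-\beta}\,\frac{4\pi^2}p\int_{\mathbb R^p}\frac{|\omega|^2\,d\omega}{1+|\omega|^{2\nu+p}/\lambda_\infty}=K\tau^{-\beta}.$$

For each coordinate vector $\mathbf e$, Parseval's identity and the same rescaling give

$$\tau\int|e^{2\pi i\mathbf e\cdot y}-1|^2\psi(y)^2dy=\tau\sum_j|\hat\psi_{j-\mathbf e}-\hat\psi_j|^2=o(\tau^{-\beta}).$$

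So the part of $\tau\int\psi^2$ outside any fixed neighborhood of $x$ is $o(\tau^{-\beta})$.

For the lower bound, insert $g=\psi$ in the last expression of (1). Equicontinuity, boundedness and $\phi_d(x)\le\phi^\star(x)$ give, uniformly in $d$,

$$v^\top C_{Td}(x)v\ge(1-o(1))K\tau^{-\beta}.$$

For the upper bound, fix $\varepsilon>0$. By compactness and convexity, some visitation has a density bounded below. Mixing with it, we can choose $d$ whose density is bounded below and satisfies $\phi_d(x)\ge(1-\varepsilon)\phi^\star(x)$. Cauchy–Schwarz in (18) gives

$$v^\top C_{Td}(x)v\le\|\psi\|^2+\tau\int\psi(y)^2\frac{\phi^\star(x)}{\phi_d(y)}\,dy\le\frac{1+o(1)}{1-\varepsilon}K\tau^{-\beta}.$$

The same $d$ works for all $v$. Hence $T^\beta V_T(x,S)\to K\phi^\star(x)^{-\beta}\operatorname{tr}S$.

Proposition 4.1(1) and Lemma B.1 justify taking expectations at $(x,S)=(x^\star,Q^{-1})$. Since $x^\star$ is uniform and independent of $Q$, Theorem 3.1 gives the formula. ∎

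### D.2 Proof of Corollary 5.2

Unrolling the dynamics gives

$$s_h=A^hs_0+\sum_{i<h}A^i(Gw_{h-i}+Ba_{h-i}).$$

Each column of $[G,B,AG,AB,\dots]$ multiplies one scalar input. We can regard these inputs as determined one at a time, from right to left.

Every discarded column is a combination of kept columns to its left. So, if the columns with $i<h$ span $\mathbb R^p$, then for any target $y$,

$$s_h-y=\sum_{\text{kept columns }q}(t_q-\ell_q)\,q.\tag{19}$$

Here $t_q$ is the input multiplying $q$. The term $\ell_q$ is affine in $y$ and in the discarded inputs determined before $t_q$.

*Condition (b).* By (19), the event $|s_h-y|\le\rho$ forces each of the $k$ kept noise inputs to lie within $C\rho$ of a previously determined value. Under any policy, its probability is at most $C\rho^k$. The states are bounded, so only finitely many lifts $y$ of a point of the torus matter.

If the columns with $i<h$ do not span, then $x_h$ lies in a fixed compact null set. Thus Assumption 2(b) holds almost everywhere.

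*Condition (a).* For $y\in[0,1]^p$, controllability gives uniformly bounded controls that reach $y$ at time $H$ in the absence of noise. Apply (19) to deviations from these controls, so that each $\ell_q$ is linear.

Set the discarded control deviations to zero, and each kept control deviation to $\ell_q$. This uses only noise from earlier steps, which can be recovered from the states because $G$ has independent columns. The controls are bounded, and hence admissible for large $a_{\max}$.

With probability bounded below, all discarded noise inputs are so small that every $\ell_q$ lies well inside the interval on which the noise density is bounded below. Conditionally on these inputs, all $k$ kept noise inputs lie within $c\rho$ of their $\ell_q$ with probability at least $c'\rho^k$. On that event $|s_H-y|<\rho$, which proves Assumption 2(a). ∎
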